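# Short Proofs for the Limited Intervention Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system that always offers the closest content can lead strategic providers to equilibria that serve users poorly. For uniformly distributed users on a segment and $n\ge 3$ providers, Ben-Porat, Goren, Rosenberg and Tennenholtz designed a mediator under which the socially optimal profile is the only pure Nash equilibrium, up to renaming the providers. We give a short, self-contained proof of this theorem for every value $0<\epsilon\le 1/2$ of the mediator's randomization parameter. It uses one payoff inequality and one count. In the same setting, we give a short proof that the mediator's intervention cost is within $\epsilon$ of $(2n-4)/n^2$. This recovers their upper bound for sufficiently small $\epsilon$, and closes the gap between their two bounds as $\epsilon\to0$.

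## 1 Introduction

Content providers adapt to the rule by which their content is recommended. A rule that serves users best for fixed content may therefore serve them badly once the providers respond.

For example, let four podcast producers each choose a level of technicality in $[0,1]$. Listeners' tastes are uniform on that segment, and each listener is offered the closest podcast. This is Hotelling's location game [4]. Listeners are best off at $(\frac18,\frac38,\frac58,\frac78)$, but there the outer producers gain by moving inward. In equilibrium the producers pair up at $\frac14$ and $\frac34$ [3], which doubles the average mismatch.

Ben-Porat, Goren, Rosenberg and Tennenholtz [1] resolved this with the Limited Intervention Mediator, LIME, which sometimes passes over a user's closest content. Their main theorem says that for $n\ge3$ players and uniform users, LIME leaves the optimal profile as the only pure Nash equilibrium (PNE). A companion theorem bounds its *intervention cost*, the worst damage it can do out of equilibrium.

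### 1.1 Our results

We reprove both theorems without using any result of [1]. Throughout, users are uniform on the segment.

Theorem 1 is the equilibrium theorem, for all $n\ge3$ and $0<\epsilon\le\frac12$. This includes the range $0<\epsilon<\frac12$ stated in [1]. The proof starts from the observation that against *any* choice of her opponents, a player can earn the average payoff at one of the optimal locations. In equilibrium this guarantee must be tight. Tightness gives linear inequalities on the numbers of players in $n$ fixed zones, and adding them determines the profile. We never compute the payoff of a player who stands between two optimal locations.

Theorem 2 places the intervention cost between $(1-\epsilon)\frac{2n-4}{n^2}$ and $\frac{2n-4}{n^2}+\epsilon$, for the same $n$ and $\epsilon$. The bound $\frac{2n-3.5}{n^2}$, given in [1] for arbitrarily small $\epsilon$, follows whenever $\epsilon\le\frac1{2n^2}$. The proof adds triangle inequalities around a cycle of users.

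Section 2 sets up the model, Section 3 states the results, and Section 4 examines their hypotheses. Complete proofs are in the appendix.

### 1.2 Related work

The model, the mediator and the equilibrium theorem are due to [1], whose appendix contains the only earlier proofs we know. Its uniqueness proof first excludes facilities between optimal locations, by a nested case analysis of where a player's neighbors stand and whether she shares her location. Six further steps follow. We keep several ideas from those steps: a vacant optimal location is an attractive deviation, the random recommendations can make that deviation strictly profitable, and vacancies force crowding that a count can rule out. Our change is to make these ideas apply to arbitrary profiles, by treating each end of the segment as a single zone. The case analysis and the separate exclusion of facilities near the ends are then unnecessary.

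Deriving uniqueness from the equality case of a payoff guarantee is a familiar device in constant-sum games. Ben-Porat and Tennenholtz [2] use it, with the same optimal locations, for an unmediated game between two players who own several facilities each.

For the intervention cost, [1] estimates the mediated and unmediated costs separately, and then solves an extremal problem for nearest-neighbor distances on a path. That step and our argument are both related to the folklore fact that nearest-neighbor distances sum to at most the length of a tour. We take a tour through users, which makes the unmediated costs cancel. The profile used for the lower bound is taken from [1].

## 2 Mathematical Formulation

The game $G(n,\mathcal M)$ of [1] has the following components.

1. Users are distributed uniformly on $[0,1]$.
2. Each player $j\in[n]=\{1,\dots,n\}$ places a *facility* at a point $s_j\in[0,1]$. We write $\mathbf s=(s_j,\mathbf s_{-j})$ for the profile.
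3. The mediator $\mathcal M$ sends user $t$ to player $j$ with probability $\mathcal M(\mathbf s,t)_j$. These probabilities sum to one over $j$.
4. Player $j$ receives the payoff $\pi_j(\mathbf s)=\int_0^1\mathcal M(\mathbf s,t)_j\,dt$.

**Equilibrium.** A profile $\mathbf s$ is a PNE if $\pi_j(x,\mathbf s_{-j})\le\pi_j(\mathbf s)$ for all $j\in[n]$ and $x\in[0,1]$.

### 2.1 Social cost

The social cost is the expected distance from a user to the facility he is sent to:
$$\mathrm{SC}(\mathcal M,\mathbf s)=\int_0^1\sum_{j=1}^n\mathcal M(\mathbf s,t)_j\,|s_j-t|\,dt .$$

### 2.2 No intervention mediator

The mediator NIME sends each user to a nearest facility. Here and below, ties are broken uniformly among the tied players. The socially optimal profile is
$$\mathbf o^n=\left(\tfrac1{2n},\tfrac3{2n},\dots,\tfrac{2n-1}{2n}\right).$$
Its optimality is classical (see [2]) and is not used in our proofs.

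### 2.3 Intervention cost

The intervention cost of $\mathcal M$ is
$$\mathcal I_n(\mathcal M)=\sup_{\mathbf s}\big\{\mathrm{SC}(\mathcal M,\mathbf s)-\mathrm{SC}(\mathrm{NIME},\mathbf s)\big\}.$$

## 3 Limited Intervention Mediator (LIME)

We change coordinates by $t\mapsto nt+\frac12$. Users now have density one on $[\frac12,n+\frac12]$, and the points of $\mathbf o^n$ become the integers $1,\dots,n$, which we call *sites*. Social costs are multiplied by $n^2$. Payoffs become $u_j=n\pi_j$, so
$$u_1(\mathbf s)+\dots+u_n(\mathbf s)=n. \tag{1}$$
All locations below are in these coordinates, while $\mathcal I_n$ keeps its original units.

The open intervals $(k,k+1)$, for $k\in[n-1]$, are the *potentially intervened intervals* (PIIs). A PII is *one-sided* if some facility lies outside it and all such facilities lie on the same side of it. Fix $0<\epsilon\le\frac12$.

> **Algorithm 1: LIME [1].** Given a profile and a user $t$:
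>
> 1. If $t$ is in no PII, or his PII contains all the facilities, send him to a nearest facility.
> 2. If his PII has facilities on both sides, send him to a nearest facility outside it.
> 3. If his PII is one-sided, send him to a nearest facility outside it with probability $1-\epsilon$, and to a uniformly random player with probability $\epsilon$.

We call the random choice of a player in Line 3 the *lottery*. Removing the PIIs from the segment leaves $n$ *zones*, one for each site:
$$Z_1=[\tfrac12,1],\qquad Z_k=\{k\}\ \ (1<k<n),\qquad Z_n=[n,n+\tfrac12].$$

**Example 1.** Let $n=4$ and $\mathbf s=(2,2,3,3)$. By symmetry, each player gets $1$. If player 1 moves to site $1$, she gets $\frac12$ from $Z_1$, another $\frac12$ from $(1,2)$, and $\epsilon/4$ from the lottery in $(3,4)$. Thus the empty zone $Z_4$ creates a profitable deviation at the opposite end of the segment.

### 3.1 Pure Nash equilibrium

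The analysis rests on the following inequality.

**Lemma 1.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. If player $j$ is at site $k$ and no other player is in $Z_k$, then $u_j(\mathbf s)\ge1$. If equality holds, then every site adjacent to $k$ is occupied, and so are $Z_1$ and $Z_n$.*

Since the total payoff is fixed, a guarantee for the other players limits what a deviator can get.

**Lemma 2.** *Let $n\ge2$ and $0<\epsilon\le\frac12$. If the players other than $j$ occupy distinct sites, then $u_j(\mathbf s)\le1$.*

Lemma 2 shows that $\mathbf o^n$ is an equilibrium. For uniqueness, note that $n-1$ opponents cannot occupy all $n$ zones, so every player always has a move to which Lemma 1 applies.

**Theorem 1** ([1, Theorem 1]). *Let $n\ge3$ and $0<\epsilon\le\frac12$. A profile is a PNE of $G(n,\mathrm{LIME})$ if and only if it places one player at each site, that is, if and only if it is $\mathbf o^n$ up to renaming the players.*

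At this profile no PII contains a facility or is one-sided. Hence LIME agrees with NIME there, and the equilibrium has the optimal social cost $\frac1{4n}$, in the original units.

### 3.2 Intervention cost

Apart from the lottery, LIME harms a user only when his nearest facility lies in his own PII. That facility is still available to users in every other PII. We can therefore bound the loss of one harmed user by using the nearest facility of another.

**Theorem 2.** *Let $n\ge3$ and $0<\epsilon\le\frac12$. Then*
$$(1-\epsilon)\,\frac{2n-4}{n^2}\ \le\ \mathcal I_n(\mathrm{LIME})\ \le\ \frac{2n-4}{n^2}+\epsilon .$$

**Corollary 1** ([1, Theorem 2], with an explicit range for $\epsilon$). *If $n\ge3$ and $0<\epsilon\le\frac1{2n^2}$, then $\mathcal I_n(\mathrm{LIME})\le\frac{2n-3.5}{n^2}$.*

For $n=3$, the cost tends to $2/9$ as $\epsilon\to0$, matching the lower bound in [1, Lemma 3]. The larger lower estimate $0.236$, listed without derivation in [1, Table 1], therefore cannot hold for small $\epsilon$.

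## 4 Extensions

### 4.1 Two players

Uniqueness fails for $n=2$. The same two lemmas recover the description of the equilibria in that case.

**Proposition 1** ([1, Proposition 1]). *Let $0<\epsilon\le\frac12$. A profile is a PNE of $G(2,\mathrm{LIME})$ if and only if both players are at sites, possibly the same one.*

### 4.2 Fixed randomization

Some restriction on $\epsilon$ in Corollary 1 is necessary, because the lottery alone can be costly.

**Proposition 2.** *For fixed $0<\epsilon\le\frac12$, we have $\liminf_{n\to\infty}\mathcal I_n(\mathrm{LIME})\ge\epsilon/4$.*

## 5 Discussion

The proof separates the roles of LIME's two ingredients. Passing over facilities inside a PII gives a lone player at a site the average payoff. The lottery gives her more whenever an end zone is empty, however far away it is. Theorem 2 determines the cost of this particular design as $\epsilon\to0$. It does not say whether another mediator can achieve the same unique equilibrium at a lower intervention cost.

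## Appendix A: Omitted proofs from Subsection 3.1

**Proof of Lemma 1.** The *right flank* of site $k$ is the PII $(k,k+1)$ if $k<n$, and the zone $Z_n$ if $k=n$. Define the left flank symmetrically.

If $k=n$, player $j$ gets her whole right flank, which has mass $\frac12$. Suppose $k<n$. If there is no facility in $[k+1,n+\frac12]$, she gets $1-\epsilon+\epsilon/n>\frac12$ from this flank. Otherwise, let $y$ be the leftmost such facility. She then gets $\min\{1,(y-k)/2\}\ge\frac12$, with equality only if $y=k+1$. The left flank is symmetric, so $u_j(\mathbf s)\ge1$.

If $u_j(\mathbf s)=1$, she gets exactly $\frac12$ from each flank and nothing elsewhere. In particular, the sites adjacent to $k$ are occupied. If $Z_1$ were empty, we would thus have $k\ge3$. Then $(1,2)$ would be a one-sided PII other than her flanks, and its lottery would give her an extra $\epsilon/n>0$. Hence $Z_1$ is occupied, and by symmetry so is $Z_n$. ∎

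**Proof of Lemma 2.** If $j$ shares a zone with nobody, the other $n-1$ players get at least $1$ each by Lemma 1, and (1) leaves her at most $1$. If she shares a site with another player, the remaining $n-2$ get at least $1$ each, and the pair splits at most $2$ equally.

Otherwise, up to reflection, $s_j<1$ and another player is at site $1$. Then $j$ gets only users from $Z_1$ and from lotteries, of total mass at most $\frac12+(n-1)\epsilon/n<1$. ∎

**Proof of Theorem 1.** With one player at each site, everyone gets $1$. By Lemma 2, no deviation pays more.

Conversely, let $\mathbf s$ be a PNE, and let $c_k$ be the number of players in $Z_k$.

*Step 1: Every player gets exactly $1$.* The opponents of any player leave some zone $Z_k$ empty. By Lemma 1 she can get at least $1$ at site $k$, so she gets at least $1$ in $\mathbf s$. Now apply (1).

*Step 2: For distinct $k,l\in[n]$ with $l\in\{1,k+1,n\}$, we have*
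$$c_k+c_l\ge2. \tag{2}$$
Otherwise, choose a player $j$ such that no other player is in $Z_k\cup Z_l$. In the profile $(k,\mathbf s_{-j})$ she is alone in $Z_k$, and $Z_l$ is empty. Lemma 1 gives $u_j(k,\mathbf s_{-j})>1=u_j(\mathbf s)$, a contradiction.

*Step 3: Counting.* If $c_1=0$, then (2) puts at least two players in every other zone. This is impossible, since $2(n-1)>n$. So $c_1\ge1$, and likewise $c_n\ge1$. Therefore
$$2n\ \ge\ 2\sum_{k=1}^n c_k\ =\ c_1+\sum_{k=1}^{n-1}(c_k+c_{k+1})+c_n\ \ge\ 1+2(n-1)+1\ =\ 2n .$$
Equality forces $c_1=1$ and $c_k+c_{k+1}=2$ for all $k<n$. Thus each zone holds exactly one player.

Finally, $Z_2=\{2\}$ because $n\ge3$. Its occupant gets exactly $1$, so site $1$ is occupied by Lemma 1. By symmetry, so is site $n$. Hence every site holds one player. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* In the original units, the lottery affects each user with probability at most $\epsilon$, and all distances are at most $1$. It thus adds at most $\epsilon$ to the social cost. So we switch it off and return to the rescaled coordinates.

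Fix a profile. Let $d(t)$ be the distance from user $t$ to a nearest facility, and let $d(t)+e(t)$ be the distance he travels. We must show that $\int e\le2n-4$.

Call $t$ *diverted* if $e(t)>0$. A diverted user lies in a PII that contains all his nearest facilities, and he is sent to a nearest facility outside it. If $t$ and $t'$ are diverted users in different PIIs, a facility $y$ nearest to $t'$ is therefore available to $t$. Since $|t-y|\le|t-t'|+d(t')$, we get
$$e(t)\le|t-t'|+d(t')-d(t). \tag{3}$$

If no user is diverted, there is nothing to prove. If all diverted users lie in one PII $(k,k+1)$, take a facility $y$ outside it. Then
$$\int e\le\int_k^{k+1}|t-y|\,dt=\left|k+\tfrac12-y\right|\le n-1\le2n-4 .$$

Otherwise, at least two PIIs contain facilities. Fix $x\in(0,1)$, and let $t_1<\dots<t_m$ be the diverted users among $1+x,\,2+x,\dots,\,n-1+x$. If $m\ge2$, add (3) around the cycle $t_1\to t_2\to\dots\to t_m\to t_1$. The $d$-terms cancel, leaving
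$$\sum_{i=1}^m e(t_i)\le2(t_m-t_1)\le2n-4 .$$
If $m=1$, a facility in another PII is available to $t_1$, so $e(t_1)\le n-1\le2n-4$. Hence $\sum_{k=1}^{n-1}e(k+x)\le2n-4$ for every $x\in(0,1)$. Integrating over $x$ proves the bound.

*Lower bound.* Following [1], divide the players between the points $1+\delta$ and $n-\delta$, with at least one at each, where $0<\delta<1$. A user in $(1,2)$ is nearer to $1+\delta$, but is sent to $n-\delta$ with probability at least $1-\epsilon$. In the limit $\delta\to0$, the excess cost of these users over NIME is at least
$$(1-\epsilon)\int_1^2\big((n-t)-(t-1)\big)\,dt=(1-\epsilon)(n-2).$$
The same holds for $(n-1,n)$, and no user has negative excess. Adding and dividing by $n^2$ completes the proof. ∎

## Appendix C: Omitted proofs from Section 4

**Proof of Proposition 1.** Suppose both players are at sites. By Lemma 2, each gets at most $1$, whether or not she deviates. By (1), each gets exactly $1$ without deviating, so the profile is a PNE.

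Conversely, Step 1 in the proof of Theorem 1 also holds for $n=2$, so both players get $1$ in a PNE. Take a player $i$ and a zone $Z_k$ that does not contain her. By choosing site $k$, her opponent would get at least $1$ by Lemma 1, and hence exactly $1$. The equality case of Lemma 1 then places $i$ at the other site. ∎

**Proof of Proposition 2.** Let $n\ge3$ and $k=\lceil n/2\rceil$. Place one player at site $k$ and all the others at site $1$. The $n-k$ PIIs to the right of $k$ are one-sided. Each of their users is sent to site $1$ with probability $\epsilon(n-1)/n$, which lengthens his trip by $k-1$. Hence
$$\mathcal I_n(\mathrm{LIME})\ge\epsilon\cdot\frac{n-1}{n}\cdot\frac{(k-1)(n-k)}{n^2},$$
and the right-hand side tends to $\epsilon/4$. ∎
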